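\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\CC{\mathbb{C}}
\def\RR{\mathbb{R}}\def\NN{\mathbb{N}}\def\ZZ{\mathbb{Z}}
\def\1{\mathbb{I}}\def\CN{\mathcal{N}_{\CC}}
\def\HH{\mathcal{H}}\def\BB{\mathcal{B}}\def\FF{\mathcal{F}}\def\II{\mathcal{I}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}
\allowdisplaybreaks

\title{Noise-Free Gaussian Products with Conjugate Mixing:\\ From One Spectral Law to a Continuum of Hard Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest nonzero singular values of
\[
 Q=\frac1{\sqrt d}\bigl(c_1XW+c_2\overline{XW}\bigr),
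\]
where $X\in\CC^{n\times d}$ and $W\in\CC^{d\times p}$ are independent, each with i.i.d.\ centered complex Gaussian entries. We assume that $c_1c_2\ne0$ and that neither factor is a phase times a real matrix. Apart from the aspect ratios, the limiting spectral law depends on only two combinations of the parameters. We prove that, when $n-2d$ and $p-2d$ are fixed, the hard edge is governed by a third one, the impropriety $\rho=|\EE Q_{11}^2|/\EE|Q_{11}|^2$. The rescaled squared singular values converge to the zeros of an explicit random entire function, and the limits for different $\rho\in[0,1]$ are mutually singular. Thus a single spectral law carries a continuum of hard-edge laws, although no coupling is scaled with the dimension. In the same regime, $\rho$ can be estimated consistently from the singular values of one sample. The proof rests on a central limit theorem, with explicit covariance, for the logarithms of the Taylor coefficients of the entire function. If instead $n-2d$ is fixed and $p-2d\to\infty$, the limit is the \emph{real} Bessel process for every $\rho$.
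\end{abstract}

\tableofcontents

\section{Introduction}

The smallest singular values of a nearly square random matrix usually retain very little information about the matrix. For a real or complex Gaussian matrix they converge to a Bessel point process, which is fixed by the Dyson index $\beta$ and the difference of the two dimensions \cite{Edelman,Forrester,RR}. The same limits hold for a large class of non-Gaussian entries \cite{TV}. Products of proper complex Gaussian matrices lead to the Meijer $G$-kernels \cite{KZ}, again indexed by differences of dimensions. See \cite{FRS} for a recent review of the hard edge.

Continuous families of local limits are familiar from crossover ensembles. Examples are the transitions between symmetry classes \cite{PM,KK} and the products of two coupled matrices \cite{AS,Liu}. In these models the intermediate limits appear when a coupling approaches a critical value at a rate that depends on the dimension.

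Kanazawa \cite{Kanazawa} recently introduced the conjugate-mixing ensemble, whose noise-free form is
\begin{equation}\label{eq:Q}
 Q=\frac1{\sqrt d}\bigl(c_1XW+c_2\overline{XW}\bigr)\in\CC^{n\times p}.
\end{equation}
Under a self-averaging assumption, that work derives an algebraic equation for the limiting Stieltjes transform of $Q^*Q/n$, generically sextic with additive noise and quintic without it. The coefficients $c_1,c_2$ and the variances and pseudo-variances of $X$ and $W$ enter only through two numbers, $T_1$ and $T_2$. Very different ensembles therefore share a spectral law, and the law does not even reveal whether $Q$ is real. We ask whether the singular values themselves know more than $T_1$ and $T_2$.

Symmetry suggests that local statistics should add just one bit: $\beta=1$ if $Q$ is real up to a phase, and $\beta=2$ otherwise. We show that this is false at the hard edges where an outer dimension meets $2d$. Assume that the two channels are nondegenerate, that is, $T_2>0$.
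\begin{itemize}
\item If $n-2d$ and $p-2d$ are fixed, there is one hard-edge limit for each value of the impropriety $\rho=|\EE Q_{11}^2|/\EE|Q_{11}|^2$. These limits are mutually singular. The value of $\rho$ can range over an interval while $T_1$ and $T_2$ stay fixed, and it can be estimated consistently from a single spectrum.
\item If $n-2d$ is fixed and $p-2d\to\infty$, the limit is the $\beta=1$ Bessel process. This holds even when the entries of $Q$ are proper.
\end{itemize}

The value of $\rho$ is read from fluctuations that repeat on every dyadic scale of the limiting process. The closest earlier result is the central limit theorem of Hachem, Kharouf, Najim and Silverstein \cite{HKNS} for the mutual information of a matrix with independent improper entries and a bounded separable variance profile. In the centered Gaussian case their variance has the form $-\log(1-\gamma)-\log(1-\rho^2\gamma)$, and we meet the same expression. Their theorem, like the fluctuation results for unitarily invariant products in \cite{GS}, concerns global statistics. We need a joint limit over many scales, for an infinite matrix with a random and unbounded profile. To our knowledge, neither the family of limits constructed here nor its singularity has appeared before.

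Several tools are borrowed. We describe a local limit by a random entire function, as in \cite{CNN}. We obtain Gaussian fluctuations from a loop equation, following Johansson \cite{Johansson}. The derivation of a lognormal limit from an orthogonal expansion follows Janson \cite{Janson94}, and cycle expansions of minors are used in \cite{BCG}.

Section~\ref{sc:prel} fixes the notation. Section~\ref{sc:main} states and proves the main results. Section~\ref{sc:ex} gives examples and an exact asymptotic formula for the least singular value, and Section~\ref{sc:conc} concludes. The estimates on the Bessel process are proved in the appendix.

\section{Preliminaries}\label{sc:prel}

\subsection{Notation and Definitions}

We write $[m]=\{1,\dots,m\}$ and $a_-=\max(-a,0)$. Convergence in law is denoted by $\Rightarrow$; for sequences it refers to finite-dimensional distributions. The submatrix of $G$ with rows $I$ and columns $J$ is $G_{IJ}$, and the empty determinant equals $1$. For a positive sequence $x$, $e_j(1/x)$ is the $j$-th elementary symmetric function of the reciprocals $1/x_i$. The centered complex Gaussian law with $\EE|\zeta|^2=v$ and $\EE\zeta^2=\tau$ is $\CN(0,v,\tau)$.

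We use three known facts.

\paragraph{The real Bessel process.}
Fix $a\in\ZZ$. Let $A$ be an $(N+a)\times N$ real standard Gaussian matrix, and let $\lambda^{(N)}_1\le\dots\le\lambda^{(N)}_N$ be the eigenvalues of $NA^\top A$. By \cite[Theorem~1]{RR}, $\lambda^{(N)}\Rightarrow\lambda$, where the first $a_-$ terms of $\lambda$ vanish and the others are positive and increase to infinity. We call this law $\BB_a$. Its positive terms form the $\beta=1$ Bessel process of index $|a|$.

\paragraph{Wick products.}
For centered jointly Gaussian complex variables, $\wick{g_1\cdots g_m}$ is the orthogonal projection of $g_1\cdots g_m$ onto the $m$-th Wiener chaos. The notation extends linearly. A product of Wick products is a sum over the partial pairings that never join two factors of the same Wick product. Each pair $(g,g')$ contributes $\EE[gg']$, and the unpaired factors form one Wick product. Only complete pairings contribute to the expectation \cite[Chapter~3]{Janson97}.

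\paragraph{Bernoulli sums.}
If $S$ is a finite or countable sum of independent Bernoulli variables with mean $M<\infty$ and variance $\sigma^2>0$, then, with an absolute constant $C$ (see \cite{Pitman}),
\begin{equation}\label{eq:llt}
 \sup_{j\in\ZZ}\Bigl|\PP(S=j)-\frac{1}{\sqrt{2\pi}\,\sigma}e^{-(j-M)^2/2\sigma^2}\Bigr|\le\frac C{\sigma^2}.
\end{equation}

\subsection{Problem Setup}

In \eqref{eq:Q}, let $X\in\CC^{n\times d}$ and $W\in\CC^{d\times p}$ be independent, with i.i.d.\ entries of laws $\CN(0,v_x,\tau_x)$ and $\CN(0,v_w,\tau_w)$. The invariants of \cite{Kanazawa} are
\begin{align*}
 T_1&=(|c_1|^2+|c_2|^2)v_xv_w+2\operatorname{Re}(c_1\overline{c_2}\tau_x\tau_w)=\EE|Q_{11}|^2,\\
 T_2&=|c_1c_2|^2(v_x^2-|\tau_x|^2)(v_w^2-|\tau_w|^2).
\end{align*}
\emph{We assume $T_2>0$ throughout.} Our third invariant is
\begin{equation}\label{eq:rho}
 \rho=\frac{|T_0|}{T_1}\in[0,1],\qquad
 T_0=c_1^2\tau_x\tau_w+c_2^2\,\overline{\tau_x\tau_w}+2c_1c_2v_xv_w=\EE Q_{11}^2 .
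\end{equation}
It equals $1$ exactly when $Q$ is a fixed phase times a real matrix. Put
\[
 N=2d,\qquad a=n-N,\qquad b=p-N,\qquad \kappa=\max(a_-,b_-).
\]
The rank of $Q$ is almost surely $N-\kappa$ (Lemma~\ref{lem:minors}). With $s_1\le s_2\le\cdots$ its nonzero singular values, our objects of study are
\[
 x_j^{(d)}=\frac{T_1}{T_2}\,d^2s_j^2 .
\]

\section{Asymptotic Analysis of the Hard Edge}\label{sc:main}

\subsection{Main Results}

For a nonnegative sequence $\lambda$ and a finite index set $I$, define
\[
 w_\lambda(I)=\begin{cases}\prod_{i\in I,\ \lambda_i>0}\lambda_i^{-1}&\text{if $I$ contains every $i$ with $\lambda_i=0$},\\ 0&\text{otherwise},\end{cases}
 \qquad S_k(\lambda)=\sum_{|I|=k}w_\lambda(I).
\]
Take independent $\lambda\sim\BB_a$, $\mu\sim\BB_b$ and an infinite matrix $G$ with i.i.d.\ $\CN(0,1,\rho)$ entries. Set
\begin{equation}\label{eq:Ek}
 E_k=\sum_{|I|=|J|=k}w_\lambda(I)\,w_\mu(J)\,|\det G_{IJ}|^2,\qquad
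 \FF(z)=\sum_{j\ge0}(-z)^j\,\frac{E_{\kappa+j}}{E_\kappa}.
\end{equation}

\begin{theorem}[Hard-edge limits]\label{th:lim}
Let $T_2>0$, fix $a\in\ZZ$, and let $d\to\infty$.
\begin{itemize}
\item[(i)] Fix $b\in\ZZ$. Almost surely $\FF$ is entire and $\FF(z)=\prod_{j\ge1}(1-z/x_j)$ for an infinite sequence $0<x_1\le x_2\le\cdots$. Moreover $x^{(d)}\Rightarrow x$, jointly with $e_j(1/x^{(d)})\Rightarrow e_j(1/x)$ for all $j$. The parameters of the ensemble may depend on $d$, provided that $T_2>0$ and that \eqref{eq:rho} converges to $\rho$.
\item[(ii)] If $b\to+\infty$ at any rate, then $(x^{(d)}_j/b)_{j\ge1}\Rightarrow(\lambda_{a_-+j})_{j\ge1}$, whatever the value of $\rho$.
\end{itemize}
\end{theorem}

Denote the law of $x$ in part (i) by $\HH_{a,b,\rho}$. For $k>\kappa$, define a function of the points $x$ by
\[
 \Theta_k=\log\bigl[(k!)^3\,k^{a+b-2}\,e_{k-\kappa}(1/x)\bigr].
\]

\begin{theorem}[Fluctuations of the coefficients]\label{th:clt}
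Fix $a,b\in\ZZ$, positive integers $t_1,\dots,t_r$, and real numbers $\theta_1,\dots,\theta_r$ with sum zero. Under $\HH_{a,b,\rho}$, as $k\to\infty$, $\sum_i\theta_i\Theta_{kt_i}$ converges in law to a centered Gaussian variable of variance $\sum_{i,j}\theta_i\theta_jC_\rho(t_i,t_j)$, where
\begin{equation}\label{eq:C}
 C_\rho(s,t)=-\log\bigl(s^2+st+t^2\bigr)-\log\bigl(s^2+(2-\rho^2)st+t^2\bigr).
\end{equation}
The same limit holds under $\HH_{a,b,\rho_k}$ if $\rho_k\to\rho$.
\end{theorem}

\begin{theorem}[One spectrum determines the impropriety]\label{th:sing}
Fix $a,b\in\ZZ$.
\begin{itemize}
\item[(i)] There is a Borel function $\hat\rho$ such that, for every $\rho\in[0,1]$, $\hat\rho(x)=\rho$ holds $\HH_{a,b,\rho}$-almost surely. In particular these laws are mutually singular.
\item[(ii)] Let $n=2d+a$ and $p=2d+b$. There are functions $\hat\rho_d$ of the singular values of $Q$ such that $\PP(|\hat\rho_d-\rho|>\varepsilon)\to0$ for every $\varepsilon>0$, uniformly over all parameters with $T_2>0$.
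\end{itemize}
\end{theorem}

The estimator in (ii) does not use the values of $T_1$ and $T_2$. We do not claim a rate for it.

\subsection{Real Factorization and Expansion in Minors}

\begin{lemma}\label{lem:fac}
In law, $Q=d^{-1/2}A(M\otimes\1_d)B$, where $A\in\RR^{n\times N}$ and $B\in\RR^{N\times p}$ are independent standard Gaussian matrices and $M\in\CC^{2\times2}$ is deterministic, with
\[
 \Tr MM^*=T_1,\qquad|\det M|^2=T_2,\qquad\Tr MM^\top=T_0 .
\]
\end{lemma}

\begin{proof}
Write $X=\ell_{x,1}A_1+\ell_{x,2}A_2$, where $A_1,A_2$ are independent real standard Gaussian matrices and $\ell_x\in\CC^2$ satisfies $\ell_x^*\ell_x=v_x$ and $\ell_x^\top\ell_x=\tau_x$. Write $W$ in the same way. Take $A=(A_1\ A_2)$, $B=\binom{B_1}{B_2}$ and
\[
 M=c_1\ell_x\ell_w^\top+c_2\overline{\ell_x}\,\overline{\ell_w}^\top
 =(\ell_x\ \overline{\ell_x})\diag(c_1,c_2)(\ell_w\ \overline{\ell_w})^\top .
\]
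The first expression gives the two traces. The second gives the determinant, because $|\det(\ell\ \overline\ell)|^2=(\ell^*\ell)^2-|\ell^\top\ell|^2$.
\end{proof}

In the proportional limit, $A^\top A/N$, $BB^\top/N$ and $M\otimes\1_d$ are asymptotically free \cite{CS}. Up to scaling and an atom at zero, the spectral law is thus the free multiplicative convolution of two Marchenko--Pastur laws with the eigenvalue distribution of $MM^*$. This confirms, for \eqref{eq:Q}, that the law depends only on $T_1$, $T_2$ and the aspect ratios.

Up to signs and order, the entries of $M^{-1}$ are those of $M/\det M$. Hence, for a suitable phase $\vartheta$, the matrix $L=e^{i\vartheta}\sqrt{2T_2/T_1}\,M^{-1}\otimes\1_d$ satisfies
\begin{equation}\label{eq:L}
 \Tr LL^*=N,\qquad\Tr LL^\top=\rho N,\qquad\|L\|\le\sqrt2 .
\end{equation}
The $x_j^{(d)}$ are the nonzero squared singular values of $\sqrt N AL^{-1}B$. Write
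\[
 NA^\top A=O\diag(\lambda^{(N)})O^\top,\qquad NBB^\top=O'\diag(\mu^{(N)})O'^\top,\qquad G^{(N)}=\sqrt N\,O^\top L^\top O',
\]
where $O,O'$ are Haar orthogonal and $O,O',\lambda^{(N)},\mu^{(N)}$ are independent. Let $E_k^{(N)}$ be the sum \eqref{eq:Ek} formed from $\lambda^{(N)},\mu^{(N)},G^{(N)}$.

\begin{lemma}\label{lem:minors}
Almost surely $Q$ has rank $N-\kappa$, and $e_j(1/x^{(d)})=E^{(N)}_{\kappa+j}/E^{(N)}_\kappa$ for all $j$.
\end{lemma}

\begin{proof}
Since $L$ is invertible, some minor of $AL^{-1}B$ of order $\min(n,N,p)=N-\kappa$ is a nonzero polynomial in the entries of $A$ and $B$. This gives the rank.

Drop the superscripts. The $x_j^{(d)}$ are the nonzero squared singular values of the $N\times N$ matrix $\diag(\lambda)^{1/2}(G^\top)^{-1}\diag(\mu)^{1/2}$. By the Cauchy--Binet formula and Jacobi's identity for complementary minors,
\[
 e_{N-k}(x^{(d)})=\sum_{|I|=|J|=k}\ \prod_{i\notin I}\lambda_i\prod_{j\notin J}\mu_j\,\frac{|\det G_{IJ}|^2}{|\det G|^2}
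 =E_k\,\frac{\prod_{\lambda_i>0}\lambda_i\prod_{\mu_j>0}\mu_j}{|\det G|^2}.
\]
Divide the identity for $k=\kappa+j$ by the one for $k=\kappa$.
\end{proof}

The next lemma collects what we need about $\BB_a$. It is proved in Appendix~\ref{app:bessel}. For $u>0$ put
\[
 q_i(u)=\frac{u^2}{u^2+\lambda_i},\qquad
 \Lambda(u)=\sum_{\lambda_i>0}\log\Bigl(1+\frac{u^2}{\lambda_i}\Bigr),\qquad
 Y(u)=\Lambda(u)-2u+\bigl(|a|-\tfrac12\bigr)\log u .
\]
Primed symbols will denote the same quantities for $\mu$.

\begin{lemma}\label{lem:bessel}
Let $\lambda\sim\BB_a$.
\begin{itemize}
\item[(a)] As $m\to\infty$, $\sum_{i>m}1/\lambda_i^{(N)}\to0$ in probability, uniformly in $N$. Almost surely $\sum_{\lambda_i>0}\lambda_i^{-2/3}<\infty$.
\item[(b)] We have $\sup_{u\ge1}\EE\bigl(\sum_iq_i(u)-u\bigr)^2<\infty$. For $s,t>0$, $k^{-1}\sum_iq_i(ks)q_i(kt)\to st/(s+t)$ in $L^1$ as $k\to\infty$.
\item[(c)] For $t_i,\theta_i$ as in Theorem~\ref{th:clt}, $\sum_i\theta_iY(kt_i)$ converges in law to a centered Gaussian variable of variance $-2\sum_{i,j}\theta_i\theta_j\log(t_i+t_j)$.
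\end{itemize}
\end{lemma}

\subsection{Convergence to the Hard-Edge Limits}

We prove Theorem~\ref{th:lim}.

\paragraph{Step 1. The middle matrix.}
Fix $m$. The first $m$ columns of $O$ have the law of $g(g^\top g)^{-1/2}$, where $g$ is an $N\times m$ real standard Gaussian matrix, and $g^\top g/N\to\1_m$. The same holds for $O'$ with an independent $g'$. So the $m\times m$ corner of $G^{(N)}$ has the same limit as $N^{-1/2}g^\top L^\top g'$.

Given $g'$, the latter matrix has i.i.d.\ Gaussian rows with covariance $g'^\top LL^*g'/N$ and pseudo-covariance $g'^\top LL^\top g'/N$. By \eqref{eq:L} and Chebyshev's inequality, these tend to $\1_m$ and $\rho\1_m$. Thus every fixed corner of $G^{(N)}$ converges in law to that of $G$.

By permutation invariance, $\EE|\det G^{(N)}_{IJ}|^2$ is the same for all $|I|=|J|=k$. The sum over $I,J$ is $N^k$ times the $k$-th elementary symmetric function of the eigenvalues of $LL^*$. By Maclaurin's inequality that function is at most $\binom Nk$. Hence
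\begin{equation}\label{eq:dom}
 \EE|\det G^{(N)}_{IJ}|^2\le N^k\Big/\binom Nk\le k^k .
\end{equation}

\paragraph{Step 2. The coefficients.}
In the limiting model $\EE|\det G_{IJ}|^2=k!$, so
\begin{equation}\label{eq:mean}
 \EE[E_k\mid\lambda,\mu]=k!\,S_k(\lambda)S_k(\mu)<\infty .
\end{equation}
Also $E_k>0$ almost surely for $k\ge\kappa$. Restrict the sums $E_k^{(N)}$ to $I,J\subset[m]$. The restricted sums converge jointly in law by Step~1. By \eqref{eq:dom} and Lemma~\ref{lem:bessel}(a), the conditional mean of the omitted terms, given the eigenvalues, tends to zero in probability as $m\to\infty$, uniformly in $N$. These terms are nonnegative, so $(E_k^{(N)})_k\Rightarrow(E_k)_k$.

\paragraph{Step 3. The zeros.}
By Skorokhod's theorem we may assume that the coefficients converge almost surely. Since $e_j\le e_1^j/j!$ for positive sequences, Lemma~\ref{lem:minors} shows that $\prod_j(1-z/x_j^{(d)})\to\FF(z)$ locally uniformly. By Hurwitz's theorem, the entire function $\FF$ has only positive zeros.

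Lemma~\ref{lem:bessel}(a) gives $\Lambda(u)\le Cu^{4/3}$ with a random constant $C$. Taking $u=k^{3/4}$ in $S_k(\lambda)\le u^{-2(k-a_-)}e^{\Lambda(u)}$, we get $S_k(\lambda)\le C^kk^{-3k/2}$, and likewise for $\mu$. By \eqref{eq:mean} and the Borel--Cantelli lemma, for all large $k$,
\[
 E_k\le k^2\,k!\,S_k(\lambda)S_k(\mu)\le C^kk^{-2k}.
\]
Thus $\FF$ has order at most $1/2$, and Hadamard's theorem gives $\FF(z)=\prod_j(1-z/x_j)$. There are infinitely many zeros, because no coefficient vanishes. Hurwitz's theorem now gives $x_j^{(d)}\to x_j$ for each $j$, and the product formula gives $e_j(1/x)=E_{\kappa+j}/E_\kappa$. This proves (i).

\paragraph{Step 4. The case $b\to\infty$.}
Now $\kappa=a_-$. Summing over $J$ by the Cauchy--Binet formula,
\[
 E_k^{(N)}=\sum_{|I|=k}w_{\lambda^{(N)}}(I)\det K_{II},\qquad K_{ij}=y_i^*(BB^\top)^{-1}y_j,
\]
where $y_i$ is the $i$-th column of $\overline LO$. As in Step~1, $y_i^*y_j\to\delta_{ij}$ in probability.

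Given $O$, the real and imaginary parts of $y_1,\dots,y_m$ lie in a real subspace of dimension $2m$. The compression of $(BB^\top)^{-1}$ to this subspace is the inverse of a standard Wishart matrix with $b+2m$ degrees of freedom \cite[Section~3.2]{Muirhead}. Hence $bK_{ij}\to\delta_{ij}$ in probability.

The same fact in dimension one gives $\EE\sum_j1/\mu^{(N)}_j=1/(b-1)$, so $b^kS_k(\mu^{(N)})$ is tight. By \eqref{eq:dom} we may again truncate to $I\subset[m]$, and we obtain $(b^kE_k^{(N)})_k\Rightarrow(S_k(\lambda))_k$. As in Step~3, $\prod_j(1-bz/x_j^{(d)})$ converges to $\prod_{\lambda_i>0}(1-z/\lambda_i)$ together with its zeros. This proves (ii). \qed

\subsection{Fluctuations via an Expansion in Cycles}

We prove Theorem~\ref{th:clt}. All estimates below are uniform in $\rho\in[0,1]$, so they also cover $\rho_k\to\rho$. In view of \eqref{eq:mean}, define $R_k$ by
\begin{equation}\label{eq:split}
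 E_k=k!\,S_k(\lambda)\,S_k(\mu)\,R_k .
\end{equation}

\paragraph{Step 1. The Bessel factors.}
Given $\lambda$, let $\II$ be the random set that contains each $i$ independently with probability $q_i(k)$. Write $\mathsf P$ and $\mathsf E$ for probability and expectation over such auxiliary sets. Then
\begin{equation}\label{eq:bern}
 \mathsf P(\II=I)=k^{2(|I|-a_-)}\,w_\lambda(I)\,e^{-\Lambda(k)} .
\end{equation}
By Lemma~\ref{lem:bessel}(b), $|\II|$ has mean $k+O_\PP(1)$ and variance $k/2+o_\PP(k)$. So \eqref{eq:llt} gives $\mathsf P(|\II|=k)=(1+o_\PP(1))/\sqrt{\pi k}$. Sum \eqref{eq:bern} over $|I|=k$, and use Stirling's formula and $|a|-2a_-=a$. This gives
\[
 S_k(\lambda)=2\sqrt\pi\,k^{1-a}(k!)^{-2}\,e^{Y(k)+o_\PP(1)} .
\]
Together with \eqref{eq:split} we obtain
\begin{equation}\label{eq:theta}
 \Theta_k=Y(k)+Y'(k)+\log R_k+\log(4\pi/E_\kappa)+o_\PP(1).
\end{equation}

It remains to study $R_k$. By Lemma~\ref{lem:bessel}(b), every subsequence of $k$ has a further subsequence along which, almost surely and for all $s,t\in\NN$,
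\begin{equation}\label{eq:good}
 \sum_iq_i(kt)=kt+o(\sqrt k),\qquad \frac1k\sum_iq_i(ks)q_i(kt)\to\frac{st}{s+t},
\end{equation}
and likewise for $q'$. In Steps~2--4 we work along such a subsequence and fix $\lambda,\mu$ satisfying \eqref{eq:good}. Expectations and norms then refer to $G$ alone. Steps~2 and~3 apply equally with $kt$ in place of $k$.

\paragraph{Step 2. Chaos expansion.}
Each monomial of a determinant is a product of distinct independent entries, so it equals its own Wick product. In $\det G_{IJ}\cdot\overline{\det G_{IJ}}$, a nonzero contraction joins an entry to its own conjugate. Contracting a partial matching of size $k-m$ leaves the squared modulus of the complementary minor, and each $m\times m$ minor arises from $(k-m)!$ matchings. Hence
\[
 |\det G_{IJ}|^2=\sum_{m=0}^k(k-m)!\sum_{\substack{U\subset I,\ V\subset J\\|U|=|V|=m}}\wick{|\det G_{UV}|^2}\,.
\]
Let $\pi_U=\mathsf P(U\subset\II\mid|\II|=k)$. By \eqref{eq:bern}, $R_k=\sum_{m=0}^kR_k^{(m)}$ with
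\[
 R_k^{(m)}=\frac{(k-m)!}{k!}\sum_{|U|=|V|=m}\pi_U\pi'_V\,\wick{|\det G_{UV}|^2}\,.
\]
Terms with different $(U,V)$ are orthogonal, because each monomial of $|\det G_{UV}|^2$ uses exactly the rows $U$ and the columns $V$.

Let $g$ have i.i.d.\ $\CN(0,1,\rho)$ entries and let $P$ be an orthogonal projection of rank $j$. Then $\EE\|Pg\|^4=j^2+j+\rho^2\Tr P\overline P\le j(j+2)$. Gram--Schmidt orthogonalization of the columns gives
\[
 \bigl\|\wick{|\det G_{UV}|^2}\bigr\|_2^2\le\EE|\det G_{UV}|^4\le\prod_{j=1}^mj(j+2)\le(m+1)^2(m!)^2 .
\]
Next, let $I_1,I_2$ be independent copies of $\II$ conditioned to have size $k$. Then
\[
 \binom km^{-1}\sum_{|U|=m}\pi_U^2=\binom km^{-1}\mathsf E\binom{|I_1\cap I_2|}m\le\mathsf E\Bigl(\frac{|I_1\cap I_2|}k\Bigr)^m .
\]
Without the conditioning, $|I_1\cap I_2|$ is a Bernoulli sum of mean $k/2+o(k)$. By Chernoff's bound it exceeds $3k/4$ with probability at most $e^{-ck}$. By \eqref{eq:llt}, the conditioning multiplies this probability by $O(k)$. The last expectation is therefore at most $(3/4)^m+Cke^{-ck}\le C'e^{-c'm}$ for $m\le k$. Combining these bounds, for all large $k$ and all $m\le k$,
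\begin{equation}\label{eq:tail}
 \|R_k^{(m)}\|_2\le C'(m+1)e^{-c'm}.
\end{equation}

\paragraph{Step 3. Reduction to cycles.}
Fix $m\ge1$ and put $q_U=\prod_{i\in U}q_i(k)$. By \eqref{eq:llt} and \eqref{eq:good}, uniformly in $|U|=m$,
\[
 \pi_U=q_U\,\frac{\mathsf P(|\II\setminus U|=k-m)}{\mathsf P(|\II|=k)}=q_U\,(1+o(1)).
\]
Since $\sum_Uq_U^2=O(k^m)$, orthogonality gives
\[
 R_k^{(m)}=k^{-m}\sum_{|U|=|V|=m}q_Uq'_V\,\wick{|\det G_{UV}|^2}+o_{L^2}(1).
\]

A monomial of $|\det G_{UV}|^2$ is indexed by two bijections $U\to V$. Their union is a set of vertex-disjoint bipartite cycles. A cycle with $l$ rows and $l$ columns contributes
\begin{equation}\label{eq:cyc}
 (-1)^{l-1}\prod_{\alpha=1}^lG_{i_\alpha j_\alpha}\overline{G_{i_{\alpha+1}j_\alpha}},\qquad i_{l+1}=i_1,
\end{equation}
and can be written in this form in $l$ ways.

Take $r$ abstract cycles of sizes $l_1,\dots,l_r$, and label their rows injectively and their columns injectively. Form the Wick product of all the monomials \eqref{eq:cyc}, and weight it by $q_i(k)$ for each row label $i$ and by $q'_j(k)$ for each column label $j$. Let $D_{l_1,\dots,l_r}(k)$ be the sum over all labelings, divided by $\prod_\alpha l_\alpha k^{l_\alpha}$. It is real, because conjugation reverses each cycle. We have shown that
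\begin{equation}\label{eq:Rm}
 R_k^{(m)}=\sum_{r\ge1}\frac1{r!}\sum_{l_1+\dots+l_r=m}D_{l_1,\dots,l_r}(k)+o_{L^2}(1).
\end{equation}

\paragraph{Step 4. The Gaussian limit.}
Consider the expectation of a product of variables $D_{l_1,\dots,l_r}(kt)$, with various sizes and various $t$. It is a sum over pairings of the edges that never join two edges of the same factor. Paired edges must carry the same row label and the same column label. A pairing thus partitions the vertices into classes, each of size at least two.

If there are $v$ vertices in total, the normalization is of order $k^{-v/2}$, and summing over the label of one class gives $O(k)$. So only pairings whose classes all have size two survive in the limit. In such a pairing, the two edges at a vertex are paired with the two edges at its partner. Hence whole cycles are matched isomorphically in pairs. For these pairings, dropping the injectivity of the labels changes the contribution by $O(1/k)$.

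Between two cycles of size $l$ there are $2l$ isomorphisms that send rows to rows. Of these, $l$ pair each $G$ with a $\overline G$ and have weight $1$. The other $l$ pair $G$ with $G$ and $\overline G$ with $\overline G$, and have weight $\rho^{2l}$. By \eqref{eq:good}, a matched pair of cycles at scales $ks$ and $kt$ contributes in the limit
\begin{equation}\label{eq:cov}
 \frac{l(1+\rho^{2l})}{l^2(st)^l}\Bigl(\frac{st}{s+t}\Bigr)^{2l}=\frac{1+\rho^{2l}}l\,\gamma(s,t)^l,\qquad\gamma(s,t)=\frac{st}{(s+t)^2}.
\end{equation}

Let $\xi_l(t)$ be centered real Gaussian processes, independent for different $l$, with covariances \eqref{eq:cov}. We have proved that all mixed moments of the $D_{l_1,\dots,l_r}(kt)$ converge to those of the $\wick{\xi_{l_1}(t)\cdots\xi_{l_r}(t)}$. By the method of moments, the $D_l(kt)$ converge jointly in law to the $\xi_l(t)$.

The Wick product $\wick{\xi_{l_1}(t)\cdots\xi_{l_r}(t)}$ is a polynomial in the $\xi_l(t)$. By the convergence of moments, the same polynomial in the $D_l(kt)$ differs from $D_{l_1,\dots,l_r}(kt)$ by $o_{L^2}(1)$. So all these variables converge jointly in law. Put $\xi=\sum_l\xi_l$. From \eqref{eq:tail} and \eqref{eq:Rm}, jointly in $t\in\NN$,
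\[
 R_{kt}\Rightarrow\sum_{r\ge0}\frac{\wick{\xi(t)^r}}{r!}=\exp\Bigl(\xi(t)-\frac12\EE\xi(t)^2\Bigr),
\]
where
\[
 \EE\,\xi(s)\xi(t)=-\log\bigl(1-\gamma(s,t)\bigr)-\log\bigl(1-\rho^2\gamma(s,t)\bigr).
\]

\paragraph{Step 5. Conclusion.}
This limit depends neither on $\lambda,\mu$ nor on the subsequence. So the conditional characteristic function of $\sum_i\theta_i\log R_{kt_i}$, given $\lambda,\mu$, converges in probability to a deterministic limit. The first three terms in \eqref{eq:theta} are therefore asymptotically independent.

The terms $\log(4\pi/E_\kappa)$ and $\EE\xi(t)^2$ do not depend on $t$, so they cancel when $\sum_i\theta_i=0$. By Lemma~\ref{lem:bessel}(c), the total covariance kernel is
\begin{equation}\label{eq:C2}
 -4\log(s+t)-\log\bigl(1-\gamma(s,t)\bigr)-\log\bigl(1-\rho^2\gamma(s,t)\bigr),
\end{equation}
which equals $C_\rho(s,t)$. \qed

\subsection{Recovery of the Impropriety}

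We prove Theorem~\ref{th:sing}. Define
\[
 \Delta_k=\Theta_k-2\Theta_{2k}+\Theta_{3k},\qquad \widehat V_{k,m}=\frac1m\sum_{j=1}^m\Delta_{2^jk}^2 .
\]
Multiplying all points by a constant adds an affine function of $k$ to $\Theta_k$, so it leaves $\Delta_k$ unchanged.

By Theorem~\ref{th:clt}, as $k\to\infty$, $(\Delta_{2^jk})_{j\ge1}$ converges to a centered Gaussian sequence. This sequence is stationary, since $C_\rho(2s,2t)-C_\rho(s,t)$ is constant. Its covariance at lag $j$ is $O(2^{-j})$ uniformly in $\rho$, since $C_\rho(s,2^jt)=-4\log(2^jt)+O(2^{-j})$ for $s,t\in[3]$. With $(\theta_1,\theta_2,\theta_3)=(1,-2,1)$, formula \eqref{eq:C2} gives its variance as
\[
 V(\rho)=V(0)+\sum_{l\ge1}\frac{\rho^{2l}}l\sum_{s,t=1}^3\theta_s\theta_t\,\gamma(s,t)^l .
\]
The inner sums are nonnegative, because \eqref{eq:cov} is a limit of covariances. The first one equals $47/1800$. Hence $V$ is continuous and strictly increasing on $[0,1]$.

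In the Gaussian limit, $\widehat V_{k,m}$ has mean $V(\rho)$ and variance at most $C/m$. Theorem~\ref{th:clt} allows $\rho$ to vary with $k$. By compactness of $[0,1]$, the portmanteau theorem and Chebyshev's inequality, for each $m$ there is thus an integer $k_m>\kappa$ such that
\begin{equation}\label{eq:est}
 \sup_{\rho\in[0,1]}\HH_{a,b,\rho}\bigl(|\widehat V_{k_m,m}-V(\rho)|\ge m^{-1/3}\bigr)\le2Cm^{-1/3}.
\end{equation}
Along $m=j^6$ these bounds are summable. So $\widehat V_{k_m,m}\to V(\rho)$ almost surely along this sequence, for every $\rho$. Applying $V^{-1}$ to the limit proves (i).

For (ii), evaluate the same statistic on $x^{(d)}$. By scale invariance it can be computed from the singular values alone. It is a continuous function of finitely many $e_j(1/x^{(d)})$. Any sequence of parameters has a subsequence along which $\rho$ converges. By Theorem~\ref{th:lim}(i) and the portmanteau theorem, there is therefore a $d_m$ such that, for all $d\ge d_m$ and all parameters with $T_2>0$, the event in \eqref{eq:est} has probability at most $3Cm^{-1/3}$.

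Let $m=m(d)\to\infty$ slowly enough that $d\ge d_{m(d)}$. Define $\hat\rho_d$ by applying $V^{-1}$ to the point of $[V(0),V(1)]$ nearest to $\widehat V_{k_m,m}(x^{(d)})$. Since $V^{-1}$ is uniformly continuous, (ii) follows. \qed

\section{Examples and the Least Singular Value}\label{sc:ex}

\subsection{A Family with a Common Spectral Law}

Fix $r\in(0,1)$. For $\rho\in[r,1]$, choose $\omega\in(0,\pi/4]$ with $\sin2\omega=\rho$, and take
\[
 c_1=\cos\omega,\quad c_2=\sin\omega,\quad v_x=v_w=1,\quad\tau_w=0,\quad\tau_x=\sqrt{1-r^2/\rho^2}.
\]
Then $T_1=1$, $T_2=r^2/4$ and $T_0=\rho$. All these ensembles have the same spectral law and the same hard-edge scale, and only the one with $\rho=1$ is real. Nevertheless, when $n-2d$ and $p-2d$ are fixed, Theorem~\ref{th:sing} shows that the total variation distance between the joint singular-value distributions of any two of them tends to $1$.

The value $\rho=0$ also occurs with $T_2>0$. For $0<c<1$, take $c_1=v_x=v_w=1$, $c_2=-c$ and $\tau_x=\tau_w=\sqrt{2c/(1+c^2)}$.

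\subsection{The Case $n=p=2d$}

In this case the law of the first point already determines $\rho$.

\begin{proposition}\label{pr:small}
Under $\HH_{0,0,\rho}$, as $\varepsilon\to0$,
\[
 \PP\bigl(\sqrt{x_1}\le\varepsilon\bigr)\sim\Bigl(\frac1{2\sqrt\pi}\int_0^\pi\sqrt{1+\rho\cos\varphi}\;d\varphi\Bigr)\,\varepsilon\log\frac1\varepsilon .
\]
The constant decreases strictly from $\sqrt\pi/2$ at $\rho=0$ to $\sqrt{2/\pi}$ at $\rho=1$.
\end{proposition}

\begin{proof}
The matrix $K=(G_{ij}/\sqrt{\lambda_i\mu_j})$ is almost surely Hilbert--Schmidt. By the Cauchy--Binet formula $\FF(z)=\det(\1-zKK^*)$, so $x_1=\|K\|^{-2}$.

By \cite{Edelman}, $\sqrt{\lambda_1}$ has density $(1+t)e^{-t-t^2/2}$. This density is at most $1$ and tends to $1$ at the origin. Hence $\PP(\sqrt{\lambda_1\mu_1}\le y)$ is at most $y(1+\log_+(1/y))$, and it is asymptotic to $y\log(1/y)$ as $y\to0$. Dominated convergence gives
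\[
 \PP(|K_{11}|\ge1/\varepsilon)\sim\EE|G_{11}|\;\varepsilon\log(1/\varepsilon).
\]

Next we show that $\EE(\sum_{i\ge2}1/\lambda_i)^{1/2}<\infty$. At finite $N$, append one or two Gaussian rows to $A$, and call the resulting rescaled eigenvalues $\lambda^+$ and $\lambda^{++}$. Interlacing gives $\lambda_2\ge\lambda_1^+$ and $\lambda_{i+2}\ge\lambda_i^{++}$. Shifting all variables in \eqref{eq:loe} with $\nu=1$ shows that $\lambda_1^+$ is exponential with mean $2$. Also $\EE\sum_i1/\lambda_i^{++}=1$, by the inverse Wishart mean used above. Fatou's lemma gives the claim.

Let $K^\circ$ be $K$ with its $(1,1)$ entry set to zero. The norm of its first row is $\lambda_1^{-1/2}$ times an independent integrable variable. The same holds for its first column with $\mu_1^{-1/2}$. The remaining block has integrable Hilbert--Schmidt norm. Hence $\PP(\|K^\circ\|\ge\delta/\varepsilon)=O(\varepsilon/\delta)$ for each $\delta>0$. Since $|K_{11}|\le\|K\|\le|K_{11}|+\|K^\circ\|$, letting $\varepsilon\to0$ and then $\delta\to0$ shows that $\|K\|$ and $|K_{11}|$ have asymptotically equal tails.

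Finally, $|G_{11}|^2$ has the law of $\eta(1+\rho\cos\varphi)$, with $\eta$ standard exponential and $\varphi$ independent and uniform on $[0,\pi]$. This gives the constant. It is strictly concave and even in $\rho$, hence strictly decreasing on $[0,1]$.
\end{proof}

Thus the limiting probability of a very small singular value has the same order as for a product of two real matrices, even when $\rho=0$.

\section{Conclusions}\label{sc:conc}

When $T_2>0$, the noise-free Gaussian conjugate-mixing ensemble consists of two real Gaussian matrices joined by a fixed invertible complex one. If one real factor is nearly square and the other becomes strictly rectangular with full rank $2d$, the hard edge is that of a real matrix. If both are nearly square, their smallest singular directions are coupled by a Gaussian matrix with the same impropriety as an entry of $Q$. This produces a continuum of mutually singular limits, which the spectral law cannot distinguish.

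We have not treated additive noise, non-Gaussian entries, or the hard edge with $n\approx p$ far below $2d$. In the last regime we expect the complex Bessel process whenever $\rho<1$. It would also be interesting to find the best possible rate for estimating $\rho$ from one spectrum. The number of available dyadic scales suggests that this rate is only logarithmic in $d$.

\appendix
\section{Estimates for the Real Bessel Process}\label{app:bessel}

We prove Lemma~\ref{lem:bessel}. Put $\nu=|a|$. The $a_-$ zero eigenvalues do not affect any of the statements, so all sums below run over the positive ones. At finite $N$ there are $N'=N-a_-$ of these, with joint density proportional to
\begin{equation}\label{eq:loe}
 \prod_i\lambda_i^{(\nu-1)/2}e^{-\lambda_i/2N}\prod_{i<j}|\lambda_i-\lambda_j| .
\end{equation}
Write $q_i=q_i(u)$, $h=h(u)=\sum_iq_i$ and $h_2=\sum_iq_i^2$. We integrate by parts along the vector field $(\lambda_iq_i)_i$. There are no boundary terms, and
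\[
 \partial_i(\lambda_iq_i)=q_i^2,\qquad\frac{\lambda_iq_i-\lambda_jq_j}{\lambda_i-\lambda_j}=q_iq_j,\qquad\lambda_iq_i=u^2(1-q_i).
\]
For a bounded smooth symmetric function $F$ with bounded gradient, we obtain the loop equation
\begin{equation}\label{eq:loop}
 \EE\Bigl[F\cdot\Bigl(h^2+h_2+(\nu-1)h-u^2\,\frac{N'-h}N\Bigr)\Bigr]=-2\,\EE\sum_iq_i\lambda_i\partial_iF .
\end{equation}

\paragraph{Part (a).}
Take $F=h^m$ and use $-\lambda_i\partial_iq_i=q_i(1-q_i)$. This gives
\[
 \EE h^{m+2}\le\EE h^{m+1}+(u^2+2m)\,\EE h^m .
\]
The case $m=0$ yields $\EE h\le u+1$. By induction, all moments of $h$ are bounded uniformly in $N$. Now
\[
 \#\{i:0<\lambda_i\le u^2\}\le2h,\qquad\sum_{\lambda_i>u^2}\frac1{\lambda_i}\le\frac{2h}{u^2}.
\]
Choosing first $u$ and then the cutoff index large proves the first claim of (a). By Fatou's lemma, the limit process satisfies $\EE\#\{i:0<\lambda_i\le y\}\le2\sqrt y+2$. A dyadic summation then proves the second claim.

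It follows that linear statistics $\sum_if(\lambda_i^{(N)})$ converge jointly in law to those of $\lambda$ whenever $f$ is continuous and $f(y)=O(1/y)$ at infinity. With the moment bounds, this lets us pass to the limit in \eqref{eq:loop} for the two choices of $F$ below. The factor $(N'-h)/N$ becomes $1$. From now on $\lambda\sim\BB_a$.

\paragraph{Part (b).}
Take $F=\delta:=h-u$. Since $|h_2+(\nu-1)h|\le(\nu+1)h$,
\[
 \EE[\delta^2(h+u)]\le(\nu+1)\EE[|\delta|h]+2\EE h\le\EE[\delta^2h]+\Bigl(\frac{(\nu+1)^2}4+2\Bigr)\EE h .
\]
Thus $u\,\EE\delta^2\le C(u+1)$, which is the first claim. For $s\ne t$, partial fractions give
\[
 \frac1k\sum_iq_i(ks)q_i(kt)=\frac{s^2h(kt)-t^2h(ks)}{k(s^2-t^2)}\longrightarrow\frac{st}{s+t}\quad\text{in }L^1 .
\]
The case $s=t$ follows because $q_i(u)$ is increasing in $u$.

\paragraph{Part (c).}
Put $\eta(u)=u\,\partial_uY(u)=2h-2u+\nu-\frac12$. By (b), $\eta(u)$ is bounded in $L^2$ for $u\ge1$, and
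\[
 h^2-u^2+h_2+(\nu-1)h=u\,\eta(u)+o_{L^1}(u)\qquad(u\to\infty).
\]
Let $\Sigma_k=\sum_j\theta_jY(kt_j)$ and $\phi_k(y)=\EE e^{iy\Sigma_k}$. As $\sum_j\theta_j=0$, the variable $\Sigma_k$ is a constant plus a linear statistic whose test function is smooth on $[0,\infty)$. It satisfies $\lambda_l\partial_l\Sigma_k=-\sum_j\theta_jq_l(kt_j)$. Apply \eqref{eq:loop} with $F=e^{iy\Sigma_k}$ and $u=ks$, divide by $ks$, and use (b):
\[
 \EE\bigl[\eta(ks)e^{iy\Sigma_k}\bigr]=2iy\sum_j\frac{\theta_jt_j}{s+t_j}\,\phi_k(y)+o(1).
\]
The error tends to zero for each $s\ge1$ and $y$, and it is bounded uniformly when $y$ is bounded.

Now $\Sigma_k=\sum_l\theta_l\int_1^{t_l}\eta(ks)\,ds/s$, and $t/(s(s+t))$ is the $s$-derivative of $\log(s/(s+t))$. Integrating and using $\sum_l\theta_l=0$, we find
\[
 \partial_y\phi_k(y)=-y\sigma^2\phi_k(y)+o(1),\qquad\sigma^2=-2\sum_{j,l}\theta_j\theta_l\log(t_j+t_l).
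\]
Since $\phi_k(0)=1$, dominated convergence gives $\phi_k(y)\to e^{-\sigma^2y^2/2}$. \qed

\end{document}
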